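\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\QBF}{\textsf{QBF}}
\newcommand{\SEQCONTROL}{\textsf{SEQ--CONTROL}}

\title{A Gray Code Variant for Proving That Sequential Controllability
  of Boolean Networks Is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  A Boolean control network updates a vector of bits by propositional
  formulae which may read external inputs.  Sequential controllability
  asks whether these inputs can be varied over time so as to lead the
  network from given starting states to given targets.  Alhazov,
  Ferrari-Dominguez, Freund, Glade, and Ivanov showed that this problem
  is \PSPACE-complete.  We give a short proof whose only external
  ingredient is the \PSPACE-completeness of quantified Boolean formulae.
  For the lower bound, we shift the successor rule of the Gray code by
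  one position and obtain a network with $n+2$ variables which evaluates
  a formula with $n$ alternating quantifiers.  Its correctness is an
  induction with three one-line cases.  The network changes one bit at
  a time, so it serves unchanged for the synchronous mode, the
  asynchronous mode, and any mode in which every variable can be
  updated.  The upper bound is Savitch's recursion on pairs of a state
  and a control.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Boolean networks are a standard model of gene regulation, and control
inputs extend them with interventions such as drugs or mutations.
Pardo, Ivanov, and Delaplace~\cite{PardoID21} studied the problem
CoFaSe of finding a sequence of interventions leading to a desired
state, and proved it \PSPACE-hard.  Alhazov et al.~\cite{AlhazovFFGI23}
introduced the problem \SEQCONTROL, whose input also specifies the
update mode and the permitted changes of control.  Their main result is
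that both problems are \PSPACE-complete.

Their upper bound for \SEQCONTROL{} goes through a new formalism,
Boolean P~systems, together with quasimodes, a composition operation,
and two simulation theorems.  CoFaSe is handled by a separate algorithm.
The lower bounds are quoted from earlier work, and can be obtained from
the hardness of reachability in uncontrolled networks.  The proofs of
this last fact known to us depend on the mode.  For the synchronous
mode, one encodes the configurations and moves of a space-bounded
machine, either directly, which is folklore (see~\cite{Eppstein23} for
circuits), or by way of reaction
systems~\cite{ChatainHKP18,DennunzioFMP16}.  For the asynchronous mode,
one adds a protocol splitting each synchronous step into
phases~\cite{ChatainHKP18}, or simulates safe Petri
nets~\cite{ChatainHKPT20}.

Our aim is to prove the whole theorem without any of these simulations.
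We write down one network, defined by two rules, with the following
properties:
\begin{enumerate}
\item started from the zero state, it stops in one of two stable states,
  according to the truth value of a given quantified Boolean formula;
\item in each state at most one variable can change, so all modes able
  to update every variable yield the same reachability relation.
\end{enumerate}
The upper bound for both problems is then one application of Savitch's
recursion~\cite{Savitch70}, which we include with its proof.

The two rules modify the classical successor rule of the reflected Gray
code, which also solves the Chinese rings
puzzle~\cite[Section~7.2.1.1]{Knuth11}.  The idea of making
a deterministic system evaluate a quantified formula depth-first is well
known.  The closest instance we know is the reduction of Demaine, Hearn,
Hendrickson, and Lynch~\cite{DemaineHHL22}, who follow Tsukiji and
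Hagiwara in routing a signal through a chain of quantifier gadgets.
Also related are the hardness of finding the other end of an implicitly
given path~\cite{Papadimitriou94}, and the result of Cai and
Furst~\cite{CaiF91} that \PSPACE{} computations need only retain a clock
and constantly many bits between polynomial-time phases.  To our
knowledge, the modified Gray rule and its analysis in
Lemma~\ref{lem:flip} are new.

Section~\ref{sec:prelim} fixes the definitions.
Section~\ref{sec:gray} constructs and analyzes the network.
Section~\ref{sec:complexity} proves the upper bound and the main
theorem.  Section~\ref{sec:conclusion} compares the proof with earlier
ones and draws two further consequences.

\section{Preliminaries}
\label{sec:prelim}

We write $\bar a$ for the negation of $a$, $\oplus$ for exclusive or,
and $\varepsilon$ for the empty word.  A binary word is \emph{even} or
\emph{odd} according to its number of ones.  Hardness refers to
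polynomial-time many-one reductions.

\subsection{Quantified Boolean Formulae (QBF)}

The problem \QBF{} asks for the truth value of a sentence
\[
  \Phi = \forall x_1\, \exists x_2 \cdots \forall x_{n-1}\, \exists x_n\;
  \varphi(x_1, \dots, x_n),
\]
where $n$ is even and $\varphi$ is a propositional formula.  Stockmeyer
and Meyer proved it \PSPACE-complete~\cite{StockmeyerM73}.  (Any
quantifier prefix takes this form after inserting unused variables.)

As is customary, we view $\Phi$ as a tree of NOR gates.  For binary
words $w$ of length at most $n$, put
\[
  v(w) = \varphi(w) \quad \text{if } |w| = n, \qquad
  v(w) = \neg\bigl(v(w0) \vee v(w1)\bigr) \quad \text{if } |w| < n.
\]
Two consecutive levels of the tree amount to
$\neg\exists a\, \neg\exists b$, that is, to $\forall a\, \exists b$.
Hence $v(\varepsilon)$ is the truth value of $\Phi$.

\subsection{Boolean Networks and Boolean Control Networks (BCN)}

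The states of a finite set of variables $X$ form the set
$S_X = \{0,1\}^X$.  A \emph{Boolean network} is a map $F : S_X \to S_X$,
given by one propositional formula for each variable.  The \emph{orbit}
of a state $s$ is $s, F(s), F(F(s)), \dots$, and $s$ is \emph{stable} if
$F(s) = s$.

A \emph{mode} is a family $M \subseteq 2^X$.  A step from $s$ under $M$
chooses some $m \in M$, gives each $x \in m$ the value $F(s)_x$, and
keeps the other values.  We call $M$ \emph{covering} if
$\bigcup M = X$.  Both the synchronous mode $\{X\}$ and the asynchronous
mode $\{\{x\} \mid x \in X\}$ are covering.

In a \emph{Boolean control network} $F_U$, the formulae may also contain
variables from a set $U$ of control inputs, disjoint from $X$.  Each
\emph{control} $\mu \in S_U$ thus determines a Boolean network
$F_U(\mu)$ over $X$.

\subsection{Sequential Controllability of BCN}
\label{sec:problems}

We follow~\cite{AlhazovFFGI23}.  A \emph{control mode} is a relation
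$\mathcal R_U \subseteq S_U \times S_U$.  Given $F_U$, $M$, and
$\mathcal R_U$, a \emph{controlled trajectory} is a path, possibly of
length zero, in the graph on $S_X \times S_U$ with the edges
\begin{equation}\label{eq:edge}
  (s, \mu) \to (t, \nu) \iff
  \begin{array}{l}
    F_U(\mu) \text{ has a step from $s$ to $t$ under $M$,} \\
    \text{and } (\mu, \nu) \in \mathcal R_U.
  \end{array}
\end{equation}

An instance of \SEQCONTROL{} is a tuple
$(F_U, M, \mathcal R_U, S_\alpha, S_\omega)$ with
$S_\alpha, S_\omega \subseteq S_X$, where the last four components are
given as lists.  The question is whether, for every $s \in S_\alpha$,
some controlled trajectory leads from a pair $(s, \mu)$ with $\mu$ in
the domain of $\mathcal R_U$ to a pair $(t, \nu)$ with
$t \in S_\omega$.

CoFaSe asks the same question for the synchronous mode and
$\mathcal R_U = S_U \times S_U$.  Its input is only
$(F_U, S_\alpha, S_\omega)$, so this exponentially large relation is not
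written out.  As in Algorithm~2 of~\cite{AlhazovFFGI23}, the controls
may depend on the starting state.  Remark~\ref{rem:conventions} treats
the case in which they may not.

\section{Boolean Networks Evaluate Quantified Formulae}
\label{sec:gray}

The reflected Gray code is generated by flipping the last bit of an even
word, and the bit just left of the rightmost 1 in an odd word.  We move
the second flip one place further, and let $\varphi$ choose the first.
Given $\Phi$, define the network $G$ over $x_1, \dots, x_{n+2}$, with
states written as words, by two rules:
\begin{description}
\item[(E)] In an even state, flip $x_{n+1}$ if
  $\varphi(x_1, \dots, x_n)$ holds, and flip $x_{n+2}$ otherwise.
\item[(O)] In an odd state, flip the bit \emph{two} places to the left
  of the rightmost 1.  If there is no such bit, change nothing.
\end{description}
The stable states of $G$ are $10\,0^n$ and $01\,0^n$.

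With $\pi = x_1 \oplus \dots \oplus x_{n+2}$, the update formulae of $G$
are
\begin{align*}
  f_i &= x_i \oplus (\pi \wedge x_{i+2} \wedge
        \textstyle\bigwedge_{j > i+2} \bar x_j)
        \qquad (1 \leq i \leq n), \\
  f_{n+1} &= x_{n+1} \oplus (\bar\pi \wedge \varphi), \\
  f_{n+2} &= x_{n+2} \oplus (\bar\pi \wedge \bar\varphi).
\end{align*}
They can be written in polynomial time, even with the connectives
$\wedge, \vee, \neg$ only, since splitting the sum $\pi$ into halves
recursively gives a formula of size $\mathcal O(n^2)$.

Rule (E) reports the value of a leaf $w$ of the NOR tree by flipping one
of the two bits which follow $w$.  The next lemma says that every node
of the tree reports its value in this way.

\begin{lemma}\label{lem:flip}
  Let $|w| \leq n$ and $a, b \in \{0,1\}$.  If the state
  $w\,a\,b\,0^{n-|w|}$ is even, then its orbit under $G$ contains
  \[
    w\,\bar a\,b\,0^{n-|w|} \quad \text{if } v(w) = 1,
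    \qquad\qquad
    w\,a\,\bar b\,0^{n-|w|} \quad \text{if } v(w) = 0.
  \]
\end{lemma}

\begin{proof}
  We use induction on $n - |w|$.  The case $|w| = n$ is rule (E).
  For $|w| < n$, abbreviate the state $w\,p\,q\,r\,0^{n-|w|-1}$ by
  $[pqr]$.  We can advance along an orbit in two ways:
  \begin{itemize}
  \item by the induction hypothesis for the word $wp$, an even state
    $[pqr]$ leads to $[p\bar qr]$ if $v(wp) = 1$, and to $[pq\bar r]$ if
    $v(wp) = 0$; we write $\Rightarrow$ for this;
  \item by rule (O), an odd state $[pq1]$ leads to $[\bar pq1]$; we
    write $\to$ for this.
  \end{itemize}
  The two ends of either arrow differ in exactly one bit, so even and
  odd states alternate.  From the even state $[ab0]$ we obtain:
  \[
    \renewcommand{\arraystretch}{1.35}
    \setlength{\arraycolsep}{5pt}
    \begin{array}{cc|c|l}
      v(wa) & v(w\bar a) & v(w) & \text{orbit} \\ \hline
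      1 & \text{any} & 0 &
        [ab0] \Rightarrow [a\bar b0] \\
      0 & 0 & 1 &
        [ab0] \Rightarrow [ab1] \to [\bar ab1] \Rightarrow [\bar ab0] \\
      0 & 1 & 0 &
        [ab0] \Rightarrow [ab1] \to [\bar ab1] \Rightarrow
        [\bar a\bar b1] \to [a\bar b1] \Rightarrow [a\bar b0]
    \end{array}
  \]
  Each row ends in the required state. \qed
\end{proof}

\begin{lemma}\label{lem:hard}
  Under any covering mode, $G$ can reach $10\,0^n$ from $0^{n+2}$ if and
  only if $\Phi$ is true.
\end{lemma}

\begin{proof}
  The states $s$ and $G(s)$ differ in at most one variable.  A step from
  $s$ therefore ends in $s$ or in $G(s)$, and a covering mode always
  offers a step to $G(s)$.  So the states reachable from $0^{n+2}$ are
  exactly those of its orbit.

  By Lemma~\ref{lem:flip} with $w = \varepsilon$ and $a = b = 0$, this
  orbit contains $10\,0^n$ if $\Phi$ is true, and $01\,0^n$ if $\Phi$ is
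  false.  It cannot contain both, because both are stable. \qed
\end{proof}

\begin{example}
  The true sentence
  $\forall x_1 \exists x_2\, (x_1 \leftrightarrow x_2)$ gives the orbit
  \[
    0000 \to 0010 \to 1010 \to 1011 \to 1111 \to 1101 \to 1001 \to 1000.
  \]
  The false sentence $\forall x_1 \exists x_2\, (x_1 \wedge x_2)$ gives
  $0000 \to 0001 \to 0101 \to 0100$.  Here the network stops as soon as
  both values of $x_2$ have failed for $x_1 = 0$. \qed
\end{example}

\section{Complexity of Sequential Controllability}
\label{sec:complexity}

\subsection{Reachability in Polynomial Space}

The upper bound needs only the following classical argument.

\begin{lemma}[Savitch~\cite{Savitch70}]\label{lem:savitch}
  Suppose that an input describes a directed graph on $\{0,1\}^\ell$,
  where $\ell$ and the space needed to test an edge are polynomial in
  the input size.  Then reachability between two given vertices can be
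  decided in polynomial space.
\end{lemma}

\begin{proof}
  Let $P_j(y, z)$ state that a path of length at most $2^j$ leads from
  $y$ to $z$, so that $P_\ell$ is reachability.  Then $P_0(y,z)$ holds
  exactly when $y = z$ or $(y,z)$ is an edge, and
  \[
    P_{j+1}(y, z) \iff \exists u\; \bigl(P_j(y, u) \wedge P_j(u, z)\bigr).
  \]
  Evaluate this recursively, trying each $u$ in turn and reusing space.
  This takes $\ell$ levels of $\mathcal O(\ell)$ bits each, plus the
  space for one edge test. \qed
\end{proof}

\subsection{\SEQCONTROL{} and CoFaSe Are \PSPACE-complete}

We can now prove Theorems~4 and~5 of~\cite{AlhazovFFGI23} together.

\begin{theorem}\label{thm:main}
  \SEQCONTROL{} and CoFaSe are \PSPACE-complete.  Both are hard already
  with no control inputs, one starting state, and one target state.
  For \SEQCONTROL{} this remains true if a covering mode is prescribed
  for each number of variables, provided that it can be listed in time
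  polynomial in that number.
\end{theorem}

\begin{proof}
  \emph{Membership.}  The vertices of the graph~\eqref{eq:edge} have
  $|X| + |U|$ bits.  An edge is tested in polynomial time by evaluating
  $F_U(\mu)(s)$, scanning $M$, and looking up $(\mu, \nu)$ in
  $\mathcal R_U$.  For CoFaSe the lookup is omitted.  For each
  $s \in S_\alpha$, run through the admissible initial pairs $(s, \mu)$
  and final pairs $(t, \nu)$, and apply Lemma~\ref{lem:savitch}, reusing
  space.

  \smallskip\noindent
  \emph{Hardness.}  Given $\Phi$, take the network $G$ with
  $U = \emptyset$, $S_\alpha = \{0^{n+2}\}$, and
  $S_\omega = \{10\,0^n\}$.  For \SEQCONTROL, add the prescribed
  covering mode and $\mathcal R_U = \{(\mu, \mu)\}$, where $\mu$ is the
  unique (empty) control.  The instance is built in polynomial time, and
  by Lemma~\ref{lem:hard} it is positive exactly when $\Phi$ is true.
  \qed
\end{proof}

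\begin{remark}\label{rem:conventions}
  Two points in the definitions of~\cite{AlhazovFFGI23} admit another
  reading.  Neither affects our hard instances, and the upper bound
  adapts to both.

  First, the last control of a trajectory is never used, and one may
  exempt it from $\mathcal R_U$.  We then also count $(t, \nu)$ as final
  if $F_U(\nu)$ has a step from $t$ into $S_\omega$.

  Second, CoFaSe may be read as asking for one control sequence which
  serves all of $S_\alpha$.  Take as vertices the tuples of $|S_\alpha|$
  states, which have polynomial length.  Join $(s_i)_i$ to $(t_i)_i$ if,
  for some single $\mu$, we have $t_i = F_U(\mu)(s_i)$ for all $i$.
  If the time for which a control is held may depend on the starting
  state, require instead that each $t_i$ lie in the orbit of
  $F_U(\mu)(s_i)$ under $F_U(\mu)$, which Lemma~\ref{lem:savitch} tests
  in polynomial space.  In either case, Lemma~\ref{lem:savitch} decides
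  whether the tuple listing $S_\alpha$ reaches a tuple of target states.
  \qed
\end{remark}

\section{Conclusion and Discussion}
\label{sec:conclusion}

\subsection{Comparison with Earlier Proofs}

The upper bound contains no new idea.  It becomes short because the
graph~\eqref{eq:edge} is only queried, one edge at a time.  The
translation in~\cite{AlhazovFFGI23} lists the possible changes of
control, which is why CoFaSe needs its own argument there.

The main simplification is in the lower bound.  The network $G$ consists
of the variables of $\Phi$ and two more bits.  It has no tape, head,
stack, quantifier gadgets, or synchronization protocol, and its states
need no decoding.  Since both answers are stable states, one induction
gives both directions of the reduction.  Machines are of course encoded
in the proof that \QBF{} is \PSPACE-complete.  For the synchronous mode
alone, and counting from the definition of \PSPACE, the folklore
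encoding thus remains the more direct route.  Given that textbook
theorem, the table in Lemma~\ref{lem:flip} replaces both the machine
simulation and the further simulation needed for other modes.

\subsection{Boolean P Systems}

Although the proof avoids Boolean P systems, it also yields Theorem~3
of~\cite{AlhazovFFGI23}: reachability for these systems, under
a quasimode given as a list, is \PSPACE-complete.  Their states are
subsets $W$ of a finite alphabet.  A rule $A \to B \mid \psi$ is
applicable if $A \subseteq W$ and $W$ satisfies the formula $\psi$.
A quasimode is a family of sets of rules.  A step picks one such set
whose rules are applicable, removes their left-hand sides, and adds
their right-hand sides.

Steps can be tested in polynomial time, so Lemma~\ref{lem:savitch} gives
membership.  For hardness, take the rules
$\emptyset \to \{x_i\} \mid f_i$ and
$\{x_i\} \to \emptyset \mid \neg f_i$, as in~\cite{AlhazovFFGI23}, with
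the quasimode of all singletons.  The steps which change the state are
exactly those of $G$ under the asynchronous mode, and
Lemma~\ref{lem:hard} applies.

\subsection{The ConEvs Semantics}

Under the ConEvs semantics~\cite{PardoID21}, a control may be replaced
only when the network has become stable under it.  Conjecture~1
of~\cite{AlhazovFFGI23} places the resulting problem in \PSPACE.
In the setting of Section~\ref{sec:problems}, this semantics adds
to~\eqref{eq:edge} the condition that $\nu = \mu$ or $F_U(\mu)(t) = t$.
The condition can be tested in polynomial time, and it always holds when
$U = \emptyset$.  The proof of Theorem~\ref{thm:main} therefore shows
that the problem so formalized is \PSPACE-complete as well.

\end{document}
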